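\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Common change point estimation in panel data when the support moves: sharp signal-to-noise thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood theory of Bhattacharjee, Banerjee and Michailidis for a common break in panel data assumes that the support of the observations is free of the parameter. We determine what can be achieved in location models where this assumption fails. There are $m$ series of length $n$ with unknown levels, which shift by bounded amounts $\delta_k$ at a common date away from the ends of the sample. The errors are i.i.d., with a density that starts like $x^{\alpha-1}$, $0<\alpha<2$, and is regular elsewhere. In terms of the signal $S=n\sum_k|\delta_k|^\alpha$, we find the minimax rate for the break fraction, up to constants and down to the time resolution $1/n$. It is attained by an estimator that uses $\alpha$ but not $S$. Apart from logarithmic factors, which we also determine, the threshold for uniform consistency is $m^{1/2}$ for $\alpha\le1/2$, $m^{(3\alpha-1)/(4\alpha-1)}$ for $1/2\le\alpha\le5/4$, and $m^{1-\alpha/4}$ for $\alpha\ge5/4$. For exponential errors this is $m^{2/3}$, whereas the exact thresholds of maximum likelihood and least squares are $m^{3/4}$ and $n^{1/2}m^{3/4}$.
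\end{abstract}

\section{Introduction}

A break that is too weak to be dated in any one series can often be dated when many series share it. Bai \cite{bai} made this precise for the least squares estimator, and Horv\'ath et al.\ \cite{hhrw} for a CUSUM estimator. Pooling has a cost, since each series brings its own unknown parameters. The theory therefore rests on signal-to-noise conditions, which say how fast the total signal must grow with the number of series.

Bhattacharjee, Banerjee and Michailidis \cite{bbm} compared such conditions for least squares and maximum likelihood. Let $m$ series of length $n$ have parameter vectors $\theta$ before the break and $\eta$ after it. Their rate for the break fraction is the reciprocal of the signal $n\|\theta-\eta\|_2^2$. For least squares they require the signal to be of larger order than $m$ (condition SNR1). For maximum likelihood they require it to be of larger order than $m\sqrt n$ (condition SNR2).

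For mean shifts, weaker signals are now well understood. With identity covariance, the estimator of Wang and Shao \cite{ws} has error of order $m/(n\|\theta-\eta\|_2^2)^2$ in a range of signals between $\sqrt{m\log n}$ and $m$. Up to logarithmic factors, $\sqrt m$ is the detection boundary for dense Gaussian changes \cite{eh,lgs}. Reale, Price and Robertson \cite{rpr} give sharp results on dating sparse Gaussian changes.

The likelihood results of \cite{bbm} assume that the support does not depend on the parameter (their condition (B2)). This excludes uniform, Pareto, shifted exponential, shifted gamma and shifted Weibull observations. A moving support is also the characteristic feature of auction and frontier models \cite{ch,hp}. For a single sample such families are classical: the end point can be estimated faster than $n^{-1/2}$, and maximum likelihood need not be efficient \cite{ih,smith,hp}. We know of no corresponding signal-to-noise theory for a common break in a growing panel.

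One might expect the regular theory to survive once $\|\theta-\eta\|_2^2$ is replaced by a sum of squared Hellinger distances. The aim of this paper is to find out how far that is true. We show that the rate of \cite{bbm} survives as long as the signal is at least of order $m$, and no further. Below this level, the cost of pooling is of larger order than in the Gaussian model. It depends on the shape of the density at its end point, it has two phase transitions, and it is not monotone in the shape. For exponential errors, maximum likelihood needs less signal than least squares, and both need polynomially more than the best estimator.

\medskip\noindent
{\bf Problem Formulation:} We observe
\begin{equation}\label{model}
X_{kt}=\theta_kI(t\le n\tau_n)+\eta_kI(t>n\tau_n)+\varepsilon_{kt},\qquad 1\le k\le m,\quad 1\le t\le n .
\end{equation}
The levels $\theta_k,\eta_k\in\mathbb R$ are unknown, and $\delta_k=\eta_k-\theta_k$. The break date $t_0=n\tau_n$ lies in $\mathcal J=[c^*n,(1-c^*)n]\cap\mathbb Z$ for a known $c^*\in(0,1/2)$. The errors are i.i.d.\ with a density $f$ that behaves like $x^{\alpha-1}$ at its left end point $0$, where $0<\alpha<2$. Precise assumptions are given in Section \ref{sec:lower}. Under them, the squared Hellinger distance between $f$ and $f(\cdot-\delta)$ is of order $|\delta|^\alpha$ for $|\delta|\le1$. Accordingly, for $1\le S\le mn$, we consider
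\[
\Theta(S)=\Big\{(\theta,\eta,\tau_n):\ n\tau_n\in\mathcal J,\ \ \max_k|\delta_k|\le1,\ \ n\sum_{k=1}^m|\delta_k|^\alpha\ge S\Big\}.
\]
In asymptotic statements $n\to\infty$, and $m$ and $S$ depend on $n$ with no restriction on the growth of $m$. An estimator $\hat\tau$ is \emph{uniformly consistent} if $\sup_{\Theta(S)}P(|\hat\tau-\tau_n|>\gamma)\to0$ for each $\gamma>0$.

Section \ref{sec:lower} states the lower bound and the resulting thresholds. Section \ref{sec:mle} treats least squares and maximum likelihood. Section \ref{sec:adapt} constructs an adaptive estimator that attains the lower bound. The proofs are in Section \ref{sec:proofs}.

\section{Lower bounds for estimation of the common break}\label{sec:lower}

We make two assumptions on the error density, for a fixed $\alpha\in(0,2)$.

\medskip\noindent
{\bf (F1)} $f$ vanishes on $(-\infty,0]$, and is positive and continuously differentiable on $(0,\infty)$. For some $C_0$, we have $f(x)\le C_0x^{\alpha-1}$ for all $x>0$, and
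\[
f(x)\ge x^{\alpha-1}/C_0,\qquad |f'(x)|\le C_0x^{\alpha-2}\qquad\text{for }0<x\le1 .
\]
{\bf (F2)} $\displaystyle\int_0^\infty xf(x)\,dx<\infty$ \ and \ $\displaystyle\int_2^\infty\frac{\sup_{|y|\le1}f'(x+y)^2}{\inf_{|y|\le1}f(x+y)}\,dx<\infty$.

\medskip
Assumption (F1) fixes the behaviour at the end point, and (F2) concerns only the right tail. Put $\Lambda(u)=1$ for $u\ge1$. The table defines $\Lambda(u)$ for $0<u<1$, together with a threshold $S^*(m)$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c}
\text{shape}&\Lambda(u)&S^*(m)\\ \hline
0<\alpha<1/2&\log(e/u)&\{m\log(em)\}^{1/2}\\
\alpha=1/2&\log^2(e/u)&m^{1/2}\log(em)\\
1/2<\alpha<5/4&u^{1/\alpha-2}&m^{(3\alpha-1)/(4\alpha-1)}\\
\alpha=5/4&u^{-6/5}/\log(e/u)&m^{11/16}\{\log(em)\}^{-5/16}\\
5/4<\alpha<2&u^{2-4/\alpha}&m^{1-\alpha/4}
\end{array}
\]
The rate of convergence is
\begin{equation}\label{rate}
\rho_m(S)=\frac1S+\frac{m\,\Lambda(S/m)}{S^2}.
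\end{equation}

\begin{theorem}\label{thm:lower}
{\bf Minimax lower bound.} Suppose (F1) and (F2) hold. There are $c_1>0$ and $n_0$, depending only on $f$ and $c^*$, with the following property. If $n\ge n_0$, $m\ge1$, $1\le S\le mn$ and $c_1\{\rho_m(S)\wedge1\}\ge1/n$, then every estimator $\hat\tau$ satisfies
\[
\sup_{\Theta(S)}P\big(|\hat\tau-\tau_n|\ge c_1\{\rho_m(S)\wedge1\}\big)\ge\frac13 .
\]
The estimator may depend on $f$ and $S$.
\end{theorem}

Theorem \ref{thm:upper} gives the matching upper bound. The two results have the following consequence.

\begin{cor}\label{cor}
{\bf Sharp signal-to-noise conditions.} Suppose (F1) and (F2) hold.

\noindent{\bf (a)} A uniformly consistent estimator exists if and only if $S/S^*(m)\to\infty$.

\noindent{\bf (b)} Suppose $S\to\infty$ and $S=O(n)$. An estimator with $S(\hat\tau-\tau_n)=O_P(1)$, uniformly over $\Theta(S)$, exists if and only if $m=O(S)$.
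\end{cor}

\noindent{\bf Discussion of Theorem \ref{thm:lower}.} The first term of \eqref{rate} is present even when all levels are known. The second is the cost of not knowing them, and $\Lambda$ is the factor by which it exceeds its Gaussian counterpart $m/S^2$. The power of $m$ in $S^*(m)$ equals $1/2$ for $\alpha\le1/2$. It increases to $11/16$ at $\alpha=5/4$, and returns to $1/2$ as $\alpha\uparrow2$.

The following informal picture, which is not used in the proofs, explains the two transitions. The level of a series is unknown, so a weak shift must be read from differences, such as the difference between the minima before and after the break. The density of this difference has a singularity of order $|r|^{2\alpha-1}$ at the origin. Small shifts of both signs blur the singularity. For $\alpha\le1/2$ the density is unbounded and shifts of many different sizes are about equally visible, so the signal is best hidden by spreading it over many scales. For $1/2<\alpha<5/4$ the singularity sits on a bounded background, which partly masks it. For $\alpha>5/4$ its second derivative is square integrable, and it no longer dominates the smooth part of the density.

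\subsection{Illustrative Examples}

\begin{Example}
{\bf Gamma and Weibull data.} The densities $x^{\alpha-1}e^{-x}/\Gamma(\alpha)$ and $\alpha x^{\alpha-1}e^{-x^\alpha}$ satisfy (F1) and have finite means. The second integrand in (F2) is at most a power of $x$ times $e^{-x}$ and $\exp\{(x+1)^\alpha-2(x-1)^\alpha\}$, respectively. Thus every row of the table occurs in both families.
\end{Example}

\begin{Example}\label{ex:exp}
{\bf Exponential, uniform and Pareto data.} Let $f(x)=e^{-x}$ for $x>0$. Then $\alpha=1$, the signal is $n\|\theta-\eta\|_1$, and
\[
\rho_m(S)\asymp\frac1S+\frac{m^2}{S^3},\qquad S^*(m)=m^{2/3}.
\]
If $U$ is uniform on $(0,\vartheta)$, then $-\log U$ follows this model with level $-\log\vartheta$. If $U$ is Pareto with known index $a$ and lower end point $\vartheta$, then $a\log U$ follows it with level $a\log\vartheta$.
\end{Example}

\subsection{Connections to earlier results}

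Corollary \ref{cor}(b) concerns signals $S=O(n)$, which correspond to the two non-degenerate regimes of \cite{bbm}. It shows that the analogue of SNR1 has the right order for their rate. Part (a) shows exactly how much that condition can be relaxed if only consistency is wanted.

The proof of Theorem \ref{thm:lower} compares two nearby dates under a prior on the other parameters, as is done for Gaussian panels in \cite{rpr}. Random signs and second moment calculations are standard in minimax testing \cite{is}. In the related problem of detecting a mixture, Arias-Castro and Wang \cite{acw} found that a sufficiently sharp cusp in the density changes the detection boundary. Their observations have a common known centre. Here each series has its own unknown level, and the main work is to bound the information that remains after that level is integrated out.

\section{Least squares and maximum likelihood estimation}\label{sec:mle}

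As in \cite{bbm}, let $n\hat\tau_{n,\rm LSE}$ minimize the pooled residual sum of squares over $j\in\mathcal J$, and let $n\hat\tau_{n,\rm MLE}$ maximize the profile likelihood. For $\alpha<1$ the profile likelihood is infinite at every date. We compare the two estimators in the exponential model, where the profile log-likelihood equals, up to a term free of $j$,
\begin{equation}\label{prof}
L(j)=\sum_{k=1}^m\{j\hat\theta_k(j)+(n-j)\hat\eta_k(j)\},\qquad
\hat\theta_k(j)=\min_{t\le j}X_{kt},\quad\hat\eta_k(j)=\min_{t>j}X_{kt}.
\end{equation}

\begin{theorem}\label{thm:mle}
{\bf Exact thresholds of the two estimators.} Suppose $f(x)=e^{-x}I(x>0)$ and $m,n\to\infty$.

\noindent{\bf (a)} $\hat\tau_{n,\rm MLE}$ is uniformly consistent if and only if $S/m^{3/4}\to\infty$.

\noindent{\bf (b)} $\hat\tau_{n,\rm LSE}$ is uniformly consistent if and only if $S/(n^{1/2}m^{3/4})\to\infty$.
\end{theorem}

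In \cite{bbm}, the sufficient condition for maximum likelihood is stronger than that for least squares by a factor $\sqrt n$. In this model the necessary and sufficient conditions differ by the same factor in the opposite direction.

\begin{Example}
Take exponential errors, $S=m^{3/4}$ and $m/n^4\to\infty$. Neither estimator is uniformly consistent. Yet $n\rho_m(S)\asymp nm^{-1/4}\to0$, so the estimator of the next section finds the exact date with probability tending to one, uniformly over $\Theta(S)$.
\end{Example}

\section{Adaptive estimation of the common break}\label{sec:adapt}

The two ends of the sample lie on known sides of the break. We use them to learn a score for each series, and then date the break in the sum of the scores. The scores are kernel witness functions in the sense of Gretton et al.\ \cite{gretton}. Reducing a panel to one series by sample splitting follows Wang and Samworth \cite{wsam}, and the choice of resolution is in the spirit of Lepskii \cite{lepski}. The kernels are specific to this problem: they count near coincidences among the lowest observations of a series.

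Put $Y_{kt}=n^{1/\alpha}X_{kt}$ and $N=\lfloor c^*n/3\rfloor$. Divide the first $3N$ time points into blocks $I_1,I_2,I_3$ of size $N$, and the last $3N$ into blocks $I_1',I_2',I_3'$ of size $N$.

\medskip\noindent
{\bf Step 1: kernels.} Let $\tilde\theta_k=\min_{t\in I_1}Y_{kt}$, $\tilde\eta_k=\min_{t\in I_1'}Y_{kt}$, and
\[
U_k=1+\min(\tilde\theta_k,\tilde\eta_k),\qquad V_k=\max(\tilde\theta_k,\tilde\eta_k),\qquad W_k=1+|\tilde\theta_k-\tilde\eta_k| .
\]
Define the positive semidefinite kernels
\begin{align*}
\kappa_{k,s}(x,x')&=\frac1s\int_{-\infty}^{U_k}I(y-s<x\le y)\,I(y-s<x'\le y)\,dy,\qquad 0<s\le1,\\
\kappa_k^{\circ}(x,x')&=W_k^{-\alpha}I(x\le V_k)\,I(x'\le V_k).
\end{align*}
For each trial signal $z\in\mathcal Z=\{1,2,4,\dots\}\cap[1,mn]$, put $b=\{\frac12\min(z/m,1)\}^{1/\alpha}$ and
\[
\kappa_k^z=\kappa_k^\circ+\sum_sa_s\kappa_{k,s},\qquad
a_s=\begin{cases}s^{-\alpha},&\alpha<5/4,\\ b^{-3/4}s^{-1/2}/\log(e/b),&\alpha=5/4,\\ b^{\alpha-2}I(s=1),&\alpha>5/4.\end{cases}
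\]
The sum runs over $s\in\{1,\frac12,\frac14,\dots\}$ with $s>b/2$.

\medskip\noindent
{\bf Step 2: scores.} Let
\[
\psi_k^z(x)=\sum_{t\in I_2}\kappa_k^z(Y_{kt},x)-\sum_{t\in I_2'}\kappa_k^z(Y_{kt},x),\qquad Z_t^z=\sum_{k=1}^m\psi_k^z(Y_{kt}).
\]
Write $\bar Z_1^z$ and $\bar Z_2^z$ for the averages of $Z_t^z$ over $I_3$ and $I_3'$. Let $\hat z$ be the largest $z\in\mathcal Z$ with $n(\bar Z_1^z-\bar Z_2^z)\ge z$, and let $\hat z=1$ if there is none.

\medskip\noindent
{\bf Step 3: the date.} With ties broken arbitrarily, set
\[
n\tilde\tau_n=\arg\max_{j\in\mathcal J}\sum_{t=3N+1}^{j}\Big\{Z_t^{\hat z}-\tfrac12\big(\bar Z_1^{\hat z}+\bar Z_2^{\hat z}\big)\Big\}.
\]
Apart from the data, the procedure uses only $\alpha$ and $c^*$.

\begin{theorem}\label{thm:upper}
{\bf Adaptive convergence rate.} Suppose (F1) and (F2) hold. There is an $n_0=n_0(f,c^*)$, and for each $\epsilon>0$ there is a $C_\epsilon=C_\epsilon(f,c^*)$, such that for all $n\ge n_0$, $m\ge1$ and $1\le S\le mn$,
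\[
\sup_{\Theta(S)}P\big(|\tilde\tau_n-\tau_n|>C_\epsilon\,\rho_m(S)\big)\le\epsilon .
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

Positive constants $c,C$ may change from line to line. They depend only on $f$, $c^*$ and any displayed subscript, and $n$ is at least a constant $n_0(f,c^*)$. We write $(a\star a')(r)=\int a(x)a'(x+r)\,dx$. The function $\Lambda$ is non-increasing, and $1\le\Lambda(u/2)\le C\Lambda(u)$.

Let $p$ be the density of $n^{1/\alpha}\varepsilon_{kt}$, and put $g=np$, that is, $g(x)=n^{1-1/\alpha}f(n^{-1/\alpha}x)$. Write $p_a=p(\cdot-a)$ and $g_a=g(\cdot-a)$. By (F1), for each fixed $K$,
\begin{equation}\label{g1}
g(x)\le Cx^{\alpha-1}\ \ (x>0),\qquad g(x)\ge c_Kx^{\alpha-1},\quad|g'(x)|\le C_Kx^{\alpha-2}\ \ (0<x\le Kn^{1/\alpha}).
\end{equation}
Moreover,
\begin{equation}\label{g2}
\int_{10}^\infty\frac{\sup_{|y|\le2}g'(x+y)^2}{\inf_{|y|\le2}g(x+y)}\,dx\le C .
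\end{equation}
Indeed, the integrand is at most $Cx^{\alpha-3}$ for $x\le2n^{1/\alpha}$, and by (F2) the remaining range contributes at most $Cn^{1-2/\alpha}$. Finally, for $0<v\le1$, \eqref{g1} and the mean value theorem give
\begin{gather}
e_v(x):=|g(x-v)-g(x)|\,I(x\le10)\le Cv^{\alpha-1}\chi(x/v),\qquad\text{where}\label{env}\\
\chi(y)=y^{\alpha-1}I(0<y<2)+(y-1)^{\alpha-1}I(1<y<2)+y^{\alpha-2}I(y\ge2).\nonumber
\end{gather}

\subsection{Proof of Theorem \ref{thm:lower}}

Put $u=S/m$ and $j_1=\min\mathcal J$. We compare the dates $j_1$ and $j_1+h\in\mathcal J$. They divide the time axis into consecutive blocks $T_1,T_2,T_3$, with $|T_2|=h$. Let $u_0\in(0,1)$ be a small constant, fixed in Lemma \ref{lem:key} below. We write $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$ for densities $P,Q$. Recall that $H^2$ is subadditive over products and that $H$ bounds the total variation distance.

\medskip\noindent
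{\bf The case $u>u_0$.} Take $\theta_k=0$ and $\eta_k=\delta=(u/n)^{1/\alpha}\le1$ for all $k$. Splitting the integral at $2\delta$ gives
\[
H^2\big(f,f(\cdot-\delta)\big)\le C\delta^\alpha+\delta^2\int_\delta^\infty\frac{f'^2}{4f}\le C\delta^\alpha .
\]
In this case $\rho_m(S)\le C/S$. Hence the laws of the panel under the two dates satisfy
\begin{equation}\label{hell}
H^2\le\frac{Ch}{n\rho_m(S)} .
\end{equation}

\noindent
{\bf The case $u\le u_0$.} We work with the rescaled data $n^{1/\alpha}X_{kt}$ and draw the rescaled levels independently across series. Let $\mu$ be a measure on $(0,1]$ of mass at most $1/2$. For one series, draw $a$ from the density $\pi(a)=\frac12e^{-|a|}$. Independently draw $v$ from $\mu$, putting the remaining mass at $v=0$. The levels before and after the break are $(a,a+v)$ or $(a+v,a)$, with equal probability.

Let $P_1,P_2$ be the resulting densities of one series under the two dates. Write $p_a^T=\prod_{t\in T}p_a(x_t)$ and $P_0=\int p_a^{\otimes n}\pi(a)\,da$. Then $P_1+P_2\ge P_0$, and direct expansion gives
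\begin{gather}
P_1-P_2=\frac12\iint A_{a,v}B_{a,v}\,\pi(a)\,da\,\mu(dv),\label{fact}\\
A_{a,v}=p_{a+v}^{T_2}-p_a^{T_2},\qquad B_{a,v}=p_a^{T_1}p_{a+v}^{T_3}-p_{a+v}^{T_1}p_a^{T_3}.\nonumber
\end{gather}
Put $d_{a,v}=p_{a+v}-p_a$. By telescoping, $A_{a,v}$ is a sum over $i\in T_2$, and $B_{a,v}$ a sum over $i\in T_1\cup T_3$, of terms
\begin{equation}\label{tele}
\pm d_{a,v}(x_i)\prod_{l\ne i}p_{a_l}(x_l),\qquad a_l\in\{a,a+v\}.
\end{equation}
In each case the product runs over the same index set as the sum.

\begin{lemma}\label{lem:key}
There is a constant $u_0\in(0,1)$ with the following property. For each $u\le u_0$ one can choose $\mu$, of mass at most $1/2$ and supported in $\{v^\alpha\le1/20\}$, such that $\int v^\alpha\mu(dv)=2u$ and
\[
\mathcal D:=\int\frac{(P_1-P_2)^2}{P_1+P_2}\le C\,\frac hn\,\frac{u^2}{\Lambda(u)} .
\]
\end{lemma}

The lemma is proved in the next two subsections. We have $H^2(P_1,P_2)\le\mathcal D$ and $\rho_m(S)\le2\Lambda(u)/(mu^2)$. So \eqref{hell} also holds for the two mixture laws $P_1^{\otimes m}$ and $P_2^{\otimes m}$. Under the prior, the signal $\sum_kv_k^\alpha$ has mean $2S$ and variance at most $S/10$. As $S\ge1$, Chebyshev's inequality shows that the prior probability of $\Theta(S)$ is at least $0.9$.

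\medskip\noindent
{\bf Conclusion.} Take $h=\lfloor4c_1n\{\rho_m(S)\wedge1\}\rfloor$. Choose $c_1$ so small that $j_1+h\in\mathcal J$ and \eqref{hell} gives $H\le0.1$. No estimate is at distance less than $h/2$ from both dates. Under one of the two laws, an error of at least $h/2$ therefore has probability at least $0.45$. After the parameters outside $\Theta(S)$ are discarded, at least $0.35$ remains. The hypothesis of the theorem gives $h/2\ge c_1n\{\rho_m(S)\wedge1\}$, which completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:key} for $1/2<\alpha<2$}

Let $\mu$ put mass $1/2$ at $v=(4u)^{1/\alpha}$, with $u_0\le1/80$. We drop the index $v$ from $A$, $B$ and $d$.

\medskip\noindent
{\bf Step 1: comparison with a lower level.} For $i\in\mathbb Z$ put
\[
D_i=\int_i^{i+1}A_aB_a\,\pi(a)\,da,\qquad Q_i=\int_{i-2}^{i-1}p_\zeta^{\otimes n}\,\pi(\zeta)\,d\zeta .
\]
Since $\sum_iQ_i=P_0$, \eqref{fact} and the Cauchy--Schwarz inequality give $\mathcal D\le\sum_i\int D_i^2/Q_i$. Where $D_i\ne0$, all coordinates exceed $i$, and Jensen's inequality gives
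\[
\frac1{Q_i}\le Ce^{|i|}\int_{i-2}^{i-1}\frac{d\zeta}{p_\zeta^{\otimes n}}.
\]
Write $D_i^2$ as a double integral, use $\pi\le Ce^{-|i|}$ on $[i,i+1]$, translate by $i$, and sum over $i$. The factors $A$ and $B$ involve disjoint coordinates, so
\begin{equation}\label{ing}
\mathcal D\le C\sup_{-2\le\zeta\le-1}\int_0^1\!\!\int_0^1|\langle A_a,A_{a'}\rangle|\,|\langle B_a,B_{a'}\rangle|\,da\,da' .
\end{equation}
Here $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product with weight $1/p_\zeta$ in each coordinate.

\medskip\noindent
{\bf Step 2: one coordinate.} Fix $\zeta\in[-2,-1]$. By \eqref{g1}, $g_\zeta\ge c$ on $[0,10]$. Since $\alpha>1/2$, the function $g^\circ=gI(\cdot\le10)$ satisfies $\|g^\circ\|_2\le C$. We split each integral at $x=10$, using these two facts on the left, and the mean value theorem with \eqref{g2} on the right. For $0\le a\le2$ this gives
\[
\langle p_a,p_a\rangle=1+\frac1n\int\frac{(g_a-g_\zeta)^2}{g_\zeta}\le1+\frac Cn .
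\]
Hence $0\le\langle p_a,p_{a'}\rangle\le1+C/n$ for $a,a'\in[0,2]$. In the same way, for $a\in[0,1]$,
\begin{align}
n|\langle d_a,d_{a'}\rangle|&\le C(e_v\star e_v)(a-a')+Cv^2,&&a'\in[0,1],\label{dd}\\
n|\langle d_a,p_{a'}\rangle|&\le C(e_v\star g^\circ)(a-a')+\|e_v\|_1+Cv,&&a'\in[0,2].\label{dp}
\end{align}
For \eqref{dp} we first used $\int d_a=0$ to write $n\langle d_a,p_{a'}\rangle=\int(g_{a+v}-g_a)(g_{a'}-g_\zeta)/g_\zeta$.

\medskip\noindent
{\bf Step 3: all coordinates.} Put
\[
\phi(a,a')=n|\langle d_a,p_{a'}\rangle|+n|\langle d_a,p_{a'+v}\rangle|,\qquad
\Phi(a,a')=n|\langle d_a,d_{a'}\rangle|+\phi(a,a')\phi(a',a).
\]
Expand $\langle A_a,A_{a'}\rangle$ by \eqref{tele}. There are $h$ terms in which the two differences act on the same coordinate, and fewer than $h^2$ in which they act on different coordinates. In each term, the remaining coordinates contribute a factor at most $(1+C/n)^n$. Thus $|\langle A_a,A_{a'}\rangle|\le C(h/n)\Phi$, and likewise $|\langle B_a,B_{a'}\rangle|\le C\Phi$. By \eqref{ing}--\eqref{dp},
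\begin{equation}\label{young}
\mathcal D\le C\frac hn\Big\{\int_{-1}^1(e_v\star e_v)^2+\int_{-2}^2(e_v\star g^\circ)^4+\|e_v\|_1^4+v^4\Big\}.
\end{equation}

Suppose $\alpha\ne5/4$. Young's convolution inequality gives
\[
\|e_v\star e_v\|_2\le\|e_v\|_{4/3}^2,\qquad\|e_v\star g^\circ\|_4\le\|e_v\|_{4/3}\|g^\circ\|_2,
\]
and H\"older's inequality gives $\|e_v\|_1\le C\|e_v\|_{4/3}$. By \eqref{env},
\[
\|e_v\|_{4/3}^4\le C\Big\{v^{(4\alpha-1)/3}+v^{4/3}\int_{2v}^{10}x^{4(\alpha-2)/3}dx\Big\}^3\le Cv^{\min(4\alpha-1,\,4)} .
\]
So the braces in \eqref{young} are at most $Cv^{\min(4\alpha-1,4)}\le Cu^2/\Lambda(u)$.

Suppose $\alpha=5/4$. Then $e_v(x)\le Cv(x+v)^{-3/4}$ for $x>0$. Hence $\|e_v\|_1\le Cv$, and $e_v\star g^\circ\le Cv$ because $g^\circ$ is bounded. Also
\[
(e_v\star e_v)(r)\le Cv^2\int_0^\infty x^{-3/4}(x+|r|+v)^{-3/4}dx\le Cv^2(|r|+v)^{-1/2}.
\]
The braces in \eqref{young} are at most $Cv^4\log(e/v)\le Cu^2/\Lambda(u)$. \qed

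\subsection{Proof of Lemma \ref{lem:key} for $0<\alpha\le1/2$}

Let $\lambda$ be the small solution of $\lambda\log(1/\lambda)=16\alpha u$, so that $\lambda\asymp u/\log(e/u)$. Define $v_0,v_1,w$ by
\[
v_0^\alpha=\lambda^{7/8},\qquad v_1^\alpha=\lambda^{3/4},\qquad w=v_1^{1/2},
\]
and let $\mu(dv)=\lambda v^{-1-\alpha}I(v_0\le v\le v_1)\,dv$. Then $\int v^\alpha d\mu=2u$, and the mass of $\mu$ is at most $\lambda^{1/8}/\alpha$. For small $u_0$ the requirements on the mass and support hold, and $2v_1\le w\le1$.

\medskip\noindent
{\bf Step 1: reduction to the two lowest observations.} Assumption (F2) and the Cauchy--Schwarz inequality give $\int_2^\infty|f'|<\infty$. With \eqref{g1}, this yields $\int_y^\infty|g'|\le Cy^{\alpha-1}$ for $0<y\le1$. Consequently, for $v\le v_1$,
\begin{equation}\label{l1}
n\int|d_{a,v}|\le Cv^\alpha,\qquad n\int_{a+w}^\infty|d_{a,v}|\le Cvw^{\alpha-1}\le Cv^\alpha w^\alpha .
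\end{equation}
The last step uses $v/w\le w$ and $1-\alpha\ge\alpha$.

Let $\underline p(x)=\inf_{|y|\le w}p(x+y)$ and $\underline p_a=\underline p(\cdot-a)$. Then $\underline p_a$ vanishes on $(-\infty,a+w]$, and $\underline p_a\le p_{a'}$ whenever $|a-a'|\le w$. Further,
\begin{equation}\label{l2}
n\Big(1-\int\underline p\Big)\le\int_0^{2w}g+2w\int_w^\infty|g'|\le Cw^\alpha .
\end{equation}

Put $\tilde d_{a,v}=|d_{a,v}|\,I(\cdot\le a+w)$. For $i\in T_2$ and $j\notin T_2$, define
\[
D_{ij}(x)=\iint\tilde d_{a,v}(x_i)\,\tilde d_{a,v}(x_j)\prod_{l\ne i,j}\underline p_a(x_l)\,\pi(a)\,da\,\mu(dv).
\]
Insert \eqref{tele} into \eqref{fact} and take absolute values. Then replace each $|d_{a,v}|$ by $\tilde d_{a,v}$ and each $p_{a_l}$ by $\underline p_a$. The mass lost is controlled by \eqref{l1} and \eqref{l2}. We obtain $|P_1-P_2|\le\sum_{i,j}D_{ij}+R$, where $R\ge0$ and
\[
\int R\le C\frac hn\,w^\alpha\!\int v^{2\alpha}d\mu\le C\frac hn\,\lambda^{3/8+1+3/4}\le C\frac hn\,\lambda^2 .
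\]
Where $D_{ij}>0$, the coordinates $x_i,x_j$ are smaller than all the others. So at each $x$ at most one $D_{ij}$ is positive. If $0\le y\le\min(y_1+y_2,q)$ with $y_1,y_2\ge0$, then $y^2/q\le4y_1^2/q+2y_2$. Taking $q=P_1+P_2\ge P_0$ gives
\begin{equation}\label{pairs}
\mathcal D\le4\sum_{i,j}\int\frac{D_{ij}^2}{P_0}+C\frac hn\lambda^2 .
\end{equation}

\noindent
{\bf Step 2: reduction to their spacing.} For $r>0$ put
\[
\Psi(r)=\int(e_v\star e_v)(r)\,\mu(dv),\qquad\Psi_0(r)=\int_0^wg(y)g(y+r)\,dy .
\]
Fix $x$ with $D_{ij}(x)>0$, and let $r=|x_i-x_j|\le w$. Only levels $a$ in the interval $J=[\min(x_i,x_j)-w,\ \min(x_i,x_j)]$ contribute to $D_{ij}(x)$. Let
\[
\Pi=\inf_{a'\in J}\pi(a')\prod_{l\ne i,j}p_{a'}(x_l).
\]
As $J$ has length $w\le1$, we have $\pi(a)\prod_{l\ne i,j}\underline p_a(x_l)\le e\,\Pi$ for $a\in J$. Therefore
\[
D_{ij}(x)\le e\,\Pi\,n^{-2}\Psi(r),\qquad P_0(x)\ge\Pi\,n^{-2}\Psi_0(r).
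\]
Thus $D_{ij}^2/P_0\le eD_{ij}\Psi(r)/\Psi_0(r)$. We integrate this bound using the definition of $D_{ij}$, first over the coordinates $l\ne i,j$. There are at most $hn$ pairs, so \eqref{pairs} becomes
\begin{equation}\label{spacing}
\mathcal D\le C\frac hn\Big\{\int_0^w\frac{\Psi(r)^2}{\Psi_0(r)}\,dr+\lambda^2\Big\}.
\end{equation}

\noindent
{\bf Step 3: the spacing integral.} The function $\chi$ in \eqref{env} belongs to $L^1\cap L^{2/(2-\alpha)}$. Hence $\chi\star\chi$ is integrable, and the Hardy--Littlewood--Sobolev inequality gives
\[
\int|y|^{-\alpha}(\chi\star\chi)(y)\,dy\le C\|\chi\|_{2/(2-\alpha)}^2<\infty .
\]
By \eqref{env}, $(e_v\star e_v)(r)\le Cv^{2\alpha-1}(\chi\star\chi)(r/v)$. The substitution $y=r/v$ now gives
\begin{equation}\label{psi}
\Psi(r)\le C\lambda r^{\alpha-1},\qquad\int_0^\infty r^{-\alpha}\Psi(r)\,dr\le C\!\int v^\alpha d\mu\le Cu,\qquad\int_0^\infty\Psi\le C\lambda v_1^\alpha .
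\end{equation}

If $\alpha<1/2$, restricting the integral defining $\Psi_0$ to $(0,r)$ gives $\Psi_0(r)\ge cr^{2\alpha-1}$. By the first two bounds in \eqref{psi}, $\int_0^w\Psi^2/\Psi_0\le C\lambda u\le Cu^2/\log(e/u)$.

If $\alpha=1/2$, then $\Psi_0(r)\ge c\int_0^w(y+r)^{-1}dy=c\log(1+w/r)$. Put $r_1=v_1^{3/4}$. On $(0,r_1]$ we have $\Psi_0\ge c\log(1/\lambda)$, so this range contributes at most $C\lambda u/\log(1/\lambda)\le C\lambda^2$. On $(r_1,w]$ we have $\Psi_0\ge c$. By the first and third bounds in \eqref{psi}, this range contributes at most $C\lambda^2r_1^{-1/2}v_1^{1/2}\le C\lambda^2$. Finally, $\lambda^2\le Cu^2/\log^2(e/u)$.

In both cases \eqref{spacing} gives the assertion. \qed

\subsection{Proof of Theorem \ref{thm:mle}}

We use the following standard maximal inequality.

\begin{lemma}\label{lem:mono}
Let $Z_1,\dots,Z_m$ be independent processes on a finite set of integers, all non-increasing or all non-decreasing, with $\max_j|Z_k(j)|\le F_k$. Then
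\[
E\max_j\Big|\sum_k\{Z_k(j)-EZ_k(j)\}\Big|\le C\Big(\sum_kEF_k^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Symmetrize with random signs and condition on the processes. By monotonicity,
\[
\sum_k\{Z_k(j)-Z_k(i)\}^2\le|T(j)-T(i)|,\qquad T(j)=2\sum_kF_kZ_k(j).
\]
So the index set is covered by $1+4/x^2$ balls of radius $x(\sum_kF_k^2)^{1/2}$ in the sub-Gaussian metric. The entropy bound \cite[Corollary 2.2.8]{vw} and Jensen's inequality give the claim.
\end{proof}

\noindent
{\bf Proof of (a), sufficiency.} Consider $i$ observations at level $0$ and $i'$ at level $\delta\ge0$. Their minimum has mean $(1-e^{-i\delta})/i+e^{-i\delta}/(i+i')$. Hence
\[
(i+i')\,E(\text{minimum})-i'\delta=1-\frac{i'}{i}\varphi(i\delta),\qquad\varphi(x)=x-1+e^{-x}\asymp\min(x,x^2).
\]
Apply this to the two segments in \eqref{prof}, and put $u_k=n|\delta_k|$. We get $EL(j)\le EL(t_0)$ for all $j$. For $|j-t_0|\ge\gamma n$ we get
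\begin{equation}\label{drift}
c_\gamma\sum_k\min(u_k,u_k^2)\le EL(t_0)-EL(j)\le C_\gamma\sum_ku_k^2 .
\end{equation}
Either the series with $u_k>1$ or those with $u_k\le1$ carry half of the signal. So the sum on the left is at least $\frac14\min(S,S^2/m)$.

Consider $n\{\hat\theta_k(j)-\theta_k\}$ on $\{j\in\mathcal J:j\le t_0\}$, and $n\{\hat\theta_k(j)-\min(\theta_k,\eta_k)\}$ on $\{j\in\mathcal J:j\ge t_0+\gamma n\}$. Both are non-negative and non-increasing. Each is bounded by $n$ times the minimum of at least $\min(c^*,\gamma)n$ errors. The corresponding statements hold for $\hat\eta_k$ with time reversed. By Lemma \ref{lem:mono}, the maximum of $|L-EL|$ over $t_0$ and all $j\in\mathcal J$ with $|j-t_0|\ge\gamma n$ has expectation at most $C_\gamma\sqrt m$. If $S/m^{3/4}\to\infty$, this is negligible compared with $\min(S,S^2/m)$. Uniform consistency follows from \eqref{drift}.

\medskip\noindent
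{\bf Proof of (a), necessity.} Pass to a subsequence along which $S\le Km^{3/4}$. Take $t_0=\lfloor n/2\rfloor$, $\theta_k=0$ and $\eta_k=\delta=S/(mn)$ for all $k$. Then $u=n\delta\le Km^{-1/4}$. Setting $\delta$ to zero changes each $n\hat\theta_k(j)$ and $n\hat\eta_k(j)$ by at most $u$.

Let $t_1=\max\mathcal J$. The difference $L(t_1)-L(t_0)$ is a sum of $m$ i.i.d.\ terms with bounded fourth moments. By \eqref{drift}, their mean is $O(m^{-1/2})$. Each term converges in law to the non-constant variable
\[
(1-c^*)\min(E_1,E_2)+c^*E_3-\tfrac12E_1-\tfrac12\min(E_2,E_3),
\]
where $E_1,E_2,E_3$ are independent exponential variables with rates $\frac12$, $\frac12-c^*$ and $c^*$. By Lyapunov's theorem, there is a $q>0$ such that eventually
\begin{equation}\label{far}
P\big(L(t_1)-L(t_0)>\sqrt m\big)\ge q .
\end{equation}

For small $\gamma$, let $j_\pm=t_0\pm\lfloor\gamma n\rfloor$ and $F_k=n\{\hat\theta_k(j_-)-\hat\theta_k(j_+)\}$. When $\delta=0$, $F_k$ is non-zero with probability $(j_+-j_-)/j_+$, and is then exponential with mean $n/j_-$. Hence, for our $\delta$, $EF_k^2\le C(\gamma+u^2)$. Write
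\[
j\hat\theta_k(j)-t_0\hat\theta_k(t_0)=j\{\hat\theta_k(j)-\hat\theta_k(t_0)\}+(j-t_0)\hat\theta_k(t_0).
\]
Sum over $k$ and centre. Apply Lemma \ref{lem:mono} to the first term and a variance bound to the second, and treat $\hat\eta_k$ in the same way. Since $EL(j)\le EL(t_0)$,
\begin{equation}\label{near}
E\max_{|j-t_0|\le\gamma n}\{L(j)-L(t_0)\}\le C\sqrt{m\{\gamma+o(1)\}} .
\end{equation}
For a small fixed $\gamma$, this non-negative maximum eventually exceeds $\sqrt m$ with probability at most $q/2$. Together with \eqref{far}, this gives $P(|\hat\tau_{n,\rm MLE}-\tau_n|>\gamma)\ge q/2$.

\medskip\noindent
{\bf Proof of (b).} Let $\omega_j\in\mathbb R^n$ be the unit vector proportional to $(I(t>j)-(n-j)/n)_{t\le n}$. Least squares maximizes $M(j)=\sum_k(\omega_j'X_k)^2$, where $X_k=(X_{kt})_{t\le n}$. For $i\le j$ in $\mathcal J$,
\[
\omega_i'\omega_j=\Big\{\frac{i(n-j)}{j(n-i)}\Big\}^{1/2},\qquad\text{so}\qquad1-(\omega_i'\omega_j)^2\asymp\|\omega_i-\omega_j\|_2^2\asymp\frac{j-i}n .
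\]
Moreover, $\omega_j'X_k=\xi_k(j)+\delta_k\{t_0(n-t_0)/n\}^{1/2}\omega_j'\omega_{t_0}$, where $\xi_k(j)=\sum_t\omega_{jt}(\varepsilon_{kt}-1)$ has mean zero and variance one. With $Q=n\sum_k\delta_k^2$, it follows that
\[
EM(t_0)-EM(j)\asymp Q|j-t_0|/n .
\]
Rosenthal's inequality over $t$ gives $\|\xi_k(j)\|_8\le C$ and $\|\xi_k(i)-\xi_k(j)\|_8\le C(|i-j|/n)^{1/2}$. A second application, over $k$, shows that $M^0=M-EM$ satisfies
\[
\|M^0(i)-M^0(j)\|_4\le C\{(m+Q)|i-j|/n\}^{1/2}.
\]
Chaining in $L^4$ \cite[Corollary 2.2.5]{vw} yields, for $0<\gamma\le1$,
\begin{equation}\label{lsmax}
E\max_{j\in\mathcal J,\ |j-t_0|\le\gamma n}|M^0(j)-M^0(t_0)|\le C\{\gamma(m+Q)\}^{1/2}.
\end{equation}
On $\Theta(S)$ we have $Q\ge S^2/(mn)$. If $S/(n^{1/2}m^{3/4})\to\infty$, then $Q/\sqrt{m+Q}\to\infty$ uniformly, and \eqref{lsmax} with $\gamma=1$ gives uniform consistency.

Conversely, suppose $S\le Kn^{1/2}m^{3/4}$ along a subsequence. Take $t_0$, $t_1$ and the equal shifts $\delta=S/(mn)$ as in part (a), so that $Q\le K^2\sqrt m$. Then \eqref{lsmax} gives \eqref{near} with $M$ in place of $L$. The $m$ i.i.d.\ terms of $M(t_1)-M(t_0)$ have mean $O(m^{-1/2})$ and bounded fourth moments. Each converges in law to $\xi^2-\xi'^2$, where $(\xi,\xi')$ is standard bivariate normal with correlation in $(0,1)$. So \eqref{far} also holds for $M$, and the conclusion follows as before. \qed

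\subsection{Proof of Theorem \ref{thm:upper}}

Put $v_k=n^{1/\alpha}|\delta_k|$. As $\rho_m$ is decreasing, we may assume $S=\sum_kv_k^\alpha$. Let $g_{1k}$ and $g_{2k}$ be $n$ times the densities of $Y_{kt}$ before and after the break. Put $g_k^\pm=g_{1k}\pm g_{2k}$, and define
\begin{gather*}
D_k^z=\iint\kappa_k^z(x,x')g_k^-(x)g_k^-(x')\,dx\,dx',\qquad
G_k^z=\iint\kappa_k^z(x,x')^2g_k^+(x)g_k^+(x')\,dx\,dx',\\
\beta_k^z=\int\Big\{\int\kappa_k^z(x,x')g_k^-(x')\,dx'\Big\}^2g_k^+(x)\,dx .
\end{gather*}
These are measurable with respect to the $\sigma$-field $\mathcal F_1$ generated by the data in $I_1\cup I_1'$. Let $E_k$ be the larger of the two non-negative errors $\tilde\theta_k-n^{1/\alpha}\theta_k$ and $\tilde\eta_k-n^{1/\alpha}\eta_k$.

\begin{lemma}\label{lem:kernel}
For all $k$ and $z\in\mathcal Z$:

\noindent(a) $E(E_k^6)\le C$.

\noindent(b) $D_k^z\ge0$. If $v_k\ge b$ and $E_k\le K$, then $D_k^z\ge c_Kv_k^\alpha$.

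\noindent(c) $E(G_k^z+\beta_k^z)\le C\{\Lambda(z/m)+v_k^\alpha\}$.
\end{lemma}

\begin{proof}
(a) Let $F$ be the distribution function of $f$. Then $P(E_k>x)\le2\{1-F(n^{-1/\alpha}x)\}^N$. For $x\le n^{1/\alpha}$ this is at most $2e^{-cx^\alpha}$. For larger $x$, the finite mean in (F2) bounds it by $C\{1-F(1)\}^{N-7}(n^{-1/\alpha}x)^{-7}\le Cx^{-7}$.

For the other parts, write $v=v_k$ and translate so that the two rescaled levels are $0$ and $v$, in either order. Then
\begin{equation}\label{windows}
1\le U_k\le1+E_k,\qquad v\le V_k\le v+E_k,\qquad|W_k-1-v|\le E_k .
\end{equation}

(b) Every component of $\kappa_k^z$ is positive semidefinite, so its contribution to $D_k^z$ is non-negative. Keep only $y\in[s/2,s]$ in the definition of $\kappa_{k,s}$. By \eqref{g1}, the contribution of $a_s\kappa_{k,s}$ is at least
\[
\frac{a_s}s\int_{s/2}^s\Big(\int_{y-v}^yg\Big)^2dy\ge c\,a_ss^{2\alpha-2}\min(v,s)^2 .
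\]
Suppose $b\le v\le1$. If $\alpha<5/4$, the scale $s\in(v/2,v]$ contributes at least $cv^\alpha$. If $\alpha>5/4$, the scale $s=1$ contributes at least $cb^{\alpha-2}v^2\ge cv^\alpha$. If $\alpha=5/4$, the scales $s\ge v$ together contribute at least
\[
c\,v^{5/4}\,\frac{(v/b)^{3/4}\log(e/v)}{\log(e/b)}\ge c\,v^{5/4}\,\frac{(v/b)^{3/4}}{1+\log(v/b)}\ge c\,v^{5/4}.
\]
Now suppose $1<v\le n^{1/\alpha}$ and $E_k\le K$. The kernel $\kappa_k^\circ$ contributes $W_k^{-\alpha}(\int_{V_k-v}^{V_k}g)^2$. By \eqref{windows}, $W_k\le(2+K)v$ and $[V_k-v/2,V_k]\subset[v/2,(1+K)v]$. By \eqref{g1}, the contribution is at least $c_Kv^\alpha$.

(c) Up to a factor $2$, we may treat $\kappa_k^\circ$ and $\sum_sa_s\kappa_{k,s}$ separately. Write $G$ and $\beta$ for the quantities belonging to either part. If a kernel vanishes unless both arguments are at most $y$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{betaG}
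\beta\le G\int_{-\infty}^yg_k^+\le Cy^\alpha G .
\end{equation}
For $\kappa_k^\circ$ we have $G\le C(V_k/W_k)^{2\alpha}\le C(1+E_k)^{2\alpha}$, by \eqref{windows}. With \eqref{betaG} and part (a), $E(G+\beta)\le C(1+v^\alpha)$.

The other part is at most $a(x-x')I(x\le U_k)I(x'\le U_k)$, where $a(r)=\sum_{s>|r|}a_s$. The function $a$ is even, non-increasing in $|r|$, and zero for $|r|\ge1$. It satisfies
\[
a(r)\le\begin{cases}C(|r|+b)^{-\alpha},&\alpha<5/4,\\ Cb^{-3/4}(|r|+b)^{-1/2}/\log(e/b),&\alpha=5/4,\\ b^{\alpha-2},&\alpha>5/4.\end{cases}
\]
On $(-\infty,U_k]$ we have $g_k^+\le C\{\tilde g+\tilde g(\cdot-v)\}$, with $\tilde g(x)=x^{\alpha-1}I(0<x\le U_k)$. Direct integration gives $\tilde g\star\tilde g\le CU_k^3\nu$, where
\[
\nu(r)=\begin{cases}|r|^{2\alpha-1},&\alpha<1/2,\\1+\log_+(1/|r|),&\alpha=1/2,\\1,&\alpha>1/2.\end{cases}
\]
Both $a^2$ and $\nu$ are symmetric and non-increasing in $|r|$. The Hardy--Littlewood rearrangement inequality therefore gives $\int a(r)^2\nu(r\pm v)\,dr\le\int a^2\nu$, and so $G\le CU_k^3\int a^2\nu$. In the five cases of the table, $\int a^2\nu$ is at most a constant times
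\[
\log(e/b),\qquad\log^2(e/b),\qquad b^{1-2\alpha},\qquad b^{-3/2}/\log(e/b),\qquad b^{2\alpha-4},
\]
respectively. Since $b^\alpha=\frac12\min(z/m,1)$, each is at most $C\Lambda(z/m)$. Now \eqref{windows}, \eqref{betaG} and part (a) give $E(G+\beta)\le C\Lambda(z/m)$.
\end{proof}

\noindent
{\bf The scores.} Let $\mathcal F_2$ be generated by the data in $I_1\cup I_1'\cup I_2\cup I_2'$. Given $\mathcal F_2$, the $Z_t^z$ at the remaining times are independent. They have a mean $\mu_1^z$ before the break and a mean $\mu_2^z$ after it, and their variances are at most
\[
\sigma_z^2=\frac1n\sum_k\int(\psi_k^z)^2g_k^+ .
\]
Put $\Delta^z=n(\mu_1^z-\mu_2^z)=\sum_k\int\psi_k^zg_k^-$ and $\Sigma(z)=S+m\Lambda(z/m)$. Given $\mathcal F_1$, the summands defining the $\psi_k^z$ are independent. Computing their means and variances, and applying Lemma \ref{lem:kernel}(c), we obtain
\begin{equation}\label{mom}
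\begin{gathered}
E(\Delta^z\mid\mathcal F_1)=\frac Nn\sum_kD_k^z,\qquad
E\operatorname{Var}(\Delta^z\mid\mathcal F_1)\le\sum_kE\beta_k^z\le C\Sigma(z),\\
nE\sigma_z^2\le\sum_kE(G_k^z+\beta_k^z)\le C\Sigma(z).
\end{gathered}
\end{equation}

Fix $\epsilon>0$. If $z\le S$, the series with $v_k<b$ carry signal at most $mb^\alpha\le S/2$. By Lemma \ref{lem:kernel}(a) and Markov's inequality, we can choose $K$ so that $\sum_kv_k^\alpha I(E_k>K)\le S/4$ with probability at least $1-\epsilon/3$. On this event, Lemma \ref{lem:kernel}(b) gives
\begin{equation}\label{signal}
E(\Delta^z\mid\mathcal F_1)\ge4c_\epsilon S\qquad\text{for all }z\in\mathcal Z\text{ with }z\le S,
\end{equation}
for a constant $c_\epsilon\le1/2$, which we now fix.

\medskip\noindent
{\bf The selected resolution.} We may assume that $\rho_m(S)$ is below any given constant depending on $\epsilon$, since otherwise the theorem follows from $|\tilde\tau_n-\tau_n|\le1$. In particular $S$ is large, and there is a $z_0\in\mathcal Z\cap(c_\epsilon S,2c_\epsilon S]$. The monotonicity and doubling properties of $\Lambda$ give
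\begin{equation}\label{geo}
\sum_{z\in\mathcal Z,\ z\ge z_0}\frac{\Sigma(z)}{z^2}\le\frac43\,\frac{\Sigma(z_0)}{z_0^2}\le C_\epsilon\rho_m(S).
\end{equation}
By \eqref{mom}--\eqref{geo} and Chebyshev's inequality, the following hold outside an event of probability at most $\epsilon/3+C_\epsilon\rho_m(S)\le2\epsilon/3$:
\[
\Delta^{z_0}\ge\tfrac32z_0,\qquad n|\bar Z_i^z-\mu_i^z|\le z/8\quad\text{for }i=1,2\text{ and all }z\ge z_0 .
\]
Then $z_0$ passes the test in Step 2, so $\hat z\ge z_0$. Also $\hat z$ passes the test, so for $z=\hat z$,
\[
\mu_1^z-\tfrac12(\bar Z_1^z+\bar Z_2^z)\ge\frac z{4n},\qquad\mu_2^z-\tfrac12(\bar Z_1^z+\bar Z_2^z)\le-\frac z{4n}.
\]

\noindent
{\bf The date.} Suppose in addition that $l=|n\tilde\tau_n-t_0|\ge h$, for an integer $h\ge1$. The criterion in Step 3 is at least as large at $n\tilde\tau_n$ as at $t_0$. Hence, for some $z\ge z_0$, the sum of $Z_t^z-E(Z_t^z\mid\mathcal F_2)$ over the $l$ time points between the two dates has modulus at least $lz/(4n)$.

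For partial sums $S_l$ of independent centred variables with variances at most $\sigma^2$, the H\'ajek--R\'enyi inequality gives $P(\max_{l\ge h}|S_l|/l\ge x)\le2\sigma^2/(hx^2)$. Apply it given $\mathcal F_2$, on both sides of $t_0$ and for each $z\ge z_0$. By \eqref{mom} and \eqref{geo}, the event just described has probability at most
\[
\sum_{z\ge z_0}\frac{Cn^2E\sigma_z^2}{hz^2}\le\frac{C_\epsilon\,n\rho_m(S)}h .
\]
This is at most $\epsilon/3$ for $h=\lceil3C_\epsilon n\rho_m(S)/\epsilon\rceil$. So with probability at least $1-\epsilon$ we have $l\le h-1\le3C_\epsilon n\rho_m(S)/\epsilon$, which proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor}}

By Theorems \ref{thm:lower} and \ref{thm:upper}, a uniformly consistent estimator exists if and only if $\rho_m(S)\to0$. Substitution in \eqref{rate} shows that $\rho_m(S^*(m))\asymp1$, uniformly in $m$. Also $c\,\rho_m(S)\le\rho_m(2S)\le\rho_m(S)/2$. Hence $\rho_m(S)\to0$ if and only if $S/S^*(m)\to\infty$, which proves (a).

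For (b), note that $S\rho_m(S)=1+(m/S)\Lambda(S/m)$. If $m=O(S)$, this is bounded and Theorem \ref{thm:upper} applies. Otherwise $S\{\rho_m(S)\wedge1\}\to\infty$ along a subsequence. As $S=O(n)$, also $n\{\rho_m(S)\wedge1\}\to\infty$ along it. Theorem \ref{thm:lower} then shows that $S(\hat\tau-\tau_n)$ is not uniformly tight for any estimator. \qed

\end{document}
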